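# Convergence to a Convention in Weakly Acyclic Two-Player Potential Games with Adaptive Learning

Claude

*Autonomous unpublished manuscript*

**Game G**

| | Player B: $y\in Y$ |
|---|---|
| **Player A: $x\in X$** | $u(x,y),\ v(x,y)$ |

The action sets $X$ and $Y$ are finite and may have any size. Throughout, $P^{m,s,0}$ denotes adaptive learning with memory $m$, sample size $s\le m$, and no errors.

Lemmas 1 and 2 lead to the main result, Theorem 1: if $s<m$, play converges to a convention in every weakly acyclic two-player weighted potential game. Theorem 2 gives the same conclusion for two-player pure coordination games, which need not have a weighted potential. Theorems 3 and 4 show that $s<m$ is not enough for general coordination games, or for three-player potential games in which whole records are sampled.

**Earlier work.** Young (*Econometrica* 61, 1993) proved convergence in weakly acyclic games when $s\le m/(L+2)$, where $L$ bounds the number of best responses needed to reach a strict equilibrium. For two-player coordination games the customary condition is $s\le m/2$ (Young, *Individual Strategy and Social Structure*, 1998; "Conventional contracts," *Review of Economic Studies* 65, 1998). The closest result is that $s<m$ suffices in 2x2 coordination games. It is due to Holdahl ("Convergence to a Convention in a 2x2 Coordination Game with Adaptive Learning," 2022); see also Holdahl and van den Nouweland ("Minimally incomplete sampling and convergence of adaptive play in 2×2 games," *Economic Theory Bulletin*). Theorems 1 and 2 each contain that result.

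The energy in Lemma 1 adapts the one used for threshold automata with memory by Cosnard, Moumida, Goles and de St. Pierre (*Complex Systems* 2, 1988). Their energy restricts the periods of cycles. Lemma 2 is the additional step that breaks the cycles. Foster and Young (*Games and Economic Behavior* 25, 1998) showed that fictitious play, a different process, can fail in coordination games.

**Notation.** The *record* of period $t$ is $(x^t,y^t)$, and a *state* lists the last $m$ records. In each period the players independently draw $s$ of these records, and each plays a best response to the opponent's actions in the sample. Every sample and every best response has positive probability. I say that something *can* happen if it has positive probability.

A *convention* is a state consisting of $m$ copies of a strict Nash equilibrium. It is absorbing. The process *converges* if, from every state, it reaches a convention with probability one. Since the chain is finite, it is enough that a convention can be reached from every state.

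- $G$ is a *weighted potential game* (Monderer and Shapley, *Games and Economic Behavior* 14, 1996) if there is a function $\Phi$ such that each player's gain from a unilateral change of action is a fixed positive multiple of the change in $\Phi$. Best responses to a sample are then the actions that maximize the sum of $\Phi$ over the sample.
- $G$ is *weakly acyclic* if, from every profile, some sequence of single-player moves to best responses ends at a strict equilibrium.
- $G$ is a *coordination game* if $X=Y$ and every $(a,a)$ is a strict equilibrium.

A weighted potential game whose pure equilibria are all strict is weakly acyclic, because strict improvements raise $\Phi$. Every 2x2 coordination game is such a game: divide each player's payoffs by the sum of that player's two losses from deviating from the equilibria.

In Lemmas 1 and 2, $G$ has weighted potential $\Phi$ and $s<m$. The *tail* of a state is the list $(z_0,\dots,z_s)$ of its last $s+1$ records, oldest first, with $z_i=(x_i,y_i)$. The *energy* of the state is

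$$E(z_0,\dots,z_s)=\sum_{i\ne j}\Phi(x_i,y_j).$$

This number does not depend on the order of the records. A step is *fresh* if both players sample the last $s$ records. Fix a recurrent class $C$, and let $E^*$ be the largest energy in $C$. A state of $C$ with energy $E^*$ is a *top state*.

**Lemma 1.** From a state with tail $(z_0,\dots,z_s)$, a fresh step can produce exactly those records $z$ that maximize $E(z_1,\dots,z_s,z)$. From a top state, every fresh step leads to a top state, and a fresh step can produce $z_0$.

**Proof of Lemma 1.** For $z=(x,y)$,

$$E(z_1,\dots,z_s,z)=\text{constant}+\sum_{j=1}^s\Phi(x,y_j)+\sum_{j=1}^s\Phi(x_j,y).$$

The two sums are what A and B maximize in a fresh step, which proves the first claim.

The choice $z=z_0$ gives the current energy. At a top state the maximum is therefore at least $E^*$. It is at most $E^*$ because the process cannot leave $C$. So the maximum equals $E^*$, and $z_0$ attains it. $\square$

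Replaying $z_0$ *rotates* the tail of a top state into $(z_1,\dots,z_s,z_0)$.

**Lemma 2.** Suppose a top state has tail $(z_0,z_1,R)$, where $R=(z_2,\dots,z_s)$ is empty if $s=1$. Let $w=(x_0,y_1)$ and $w'=(x_1,y_0)$. Then there is a top state with tail $(R,w,w)$ and a top state with tail $(R,w',w')$.

**Proof of Lemma 2.** By Lemma 1, $x_0$ and $y_0$ are best responses to the sample $(z_1,R)$. By Lemma 1 applied to the rotated state, $x_1$ and $y_1$ are best responses to the sample $(z_0,R)$. Both samples lie in the memory of the original state, and the players sample independently. So either of $w$ and $w'$ can be played next.

Play $w$ and then take a fresh step. The resulting state is in $C$, so

$$E(R,w,w)\le\max_z E(R,w,z)\le E^*.\tag{1}$$

The same inequalities hold for $w'$. Now define

$$f(x,y)=\Phi(x,y)+\sum_{j=2}^s\big[\Phi(x,y_j)+\Phi(x_j,y)\big].$$

For a constant $c$ depending only on $R$,

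$$E\big(R,(x,y),(x',y')\big)=c+f(x,y')+f(x',y).$$

Consequently

$$E(R,w,w)+E(R,w',w')=2\big[c+f(w)+f(w')\big]=2E(R,z_0,z_1)=2E^*.\tag{2}$$

By (2), equality holds throughout (1), for both $w$ and $w'$. Thus $w$ maximizes $E(R,w,\cdot)$, and by Lemma 1 the fresh step can produce $w$ a second time. This gives a top state with tail $(R,w,w)$. The argument for $w'$ is identical. $\square$

**Theorem 1.** Let $G$ be a finite two-player weighted potential game, with ties allowed, and let $s<m$.

(a) From every state, $P^{m,s,0}$ reaches, with probability one, a state consisting of $m$ copies of a pure Nash equilibrium.

(b) If $G$ is weakly acyclic, then $P^{m,s,0}$ converges to a convention and locks in.

Both hypotheses of (b) are needed. If $G$ is not weakly acyclic, convergence fails for $s=1$ and every $m$. For every $s=m$, it fails in some 2x2 coordination game.

**Proof of Theorem 1.** With probability one the process enters a recurrent class $C$ and visits all of its states. It therefore suffices to find the required state in $C$.

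*Making the tail constant*

Write the tail of a top state around a circle, in positions $0,\dots,s$. By rotating, I can apply Lemma 2 to any two neighboring positions.

Apply it successively to $(0,1),(1,2),\dots,(s-1,s)$, always choosing $w$. Each application copies A's action one position forward, so afterward A's action is the same in all positions. Make a second pass, always choosing $w'$. This copies B's action forward and leaves A's actions unchanged.

I obtain a top state whose tail consists of copies of one profile $(a,b)$. By Lemma 1, a fresh step can produce $(a,b)$, so $(a,b)$ is a Nash equilibrium. Repeating it $m$ times proves (a).

*Following a path of best responses*

Take a top state with constant tail $(a,b)$, and let $a'$ be any best response to $b$.

Consider any top state in whose tail B always plays $b$. There $a'$ is a best response to A's fresh sample. Also, $b$ is a best response to B's fresh sample by Lemma 1, since it is B's action in the oldest record of the tail. So a fresh step can produce $(a',b)$. The result is another top state in whose tail B always plays $b$.

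After $s+1$ such steps I reach a top state with constant tail $(a',b)$. The same argument applies to moves by B. If $G$ is weakly acyclic, a sequence of these moves gives a top state whose tail consists of copies of a strict equilibrium. Hence $C$ contains a convention, which proves (b).

*Proving that the hypotheses are needed*

Let $s=1$. Let $D$ be the set of profiles reachable from a profile $z$ by single-player best responses, and let $X'$ and $Y'$ be its projections. Every best response to an action in $Y'$ lies in $X'$, and vice versa. So play started from $m$ copies of $z$ stays in $X'\times Y'$. If it reaches a strict equilibrium $(a,b)$, then some $(a,b')$ is in $D$, and B's best response puts $(a,b)$ in $D$. Convergence therefore implies weak acyclicity.

Let $s=m$. Take a 2x2 coordination game in which A prefers action 1 when its sample frequency exceeds $1/(2s)$, and B prefers action 1 when its sample frequency exceeds $1-1/(2s)$. From $s$ copies of $(1,0)$, play is $(0,1)$ once and then $(1,0)$ for $s$ periods. This cycle repeats forever. ■

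**Corollary 1.** Parts (a) and (b) of Theorem 1 also hold in each of the following settings.

(i) The two players have sample sizes $s_A$ and $s_B$ with greatest common divisor $g$, and $m\ge(1+1/g)\max\{s_A,s_B\}$.

(ii) Finitely many players occupy the vertices of a bipartite graph, and $s<m$. Each edge carries a two-player exact potential game (one with both weights equal to 1). Each player uses one action on all incident edges and receives the sum of the payoffs.

**Proof of Corollary 1.** (i) Put $k=\max\{s_A,s_B\}/g$, and call $k$ consecutive identical records a *block*. Since $m\ge(g+1)k$, player $i$ can keep the sample of the latest $s_i$ records for $k$ periods. So $C$ contains states that end in $g+1$ blocks.

Run the proof on these states, with blocks in place of records and $g$ in place of $s$. Player $i$ draws $s_i/g$ records from each of $g$ blocks. A fresh sample stays in memory long enough to produce a whole new block.

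The only step that is not fresh is the first play of $w$ or $w'$ in Lemma 2. For $w=(x_0,y_1)$, A's sample is fresh, while B needs A's actions in $R$ together with $s_B/g$ copies of $x_0$. Since A is replaying $x_0$, each copy that leaves the last $(g+1)k$ periods is replaced by a new one. So B's sample remains available. The case of $w'$ is symmetric.

(ii) Treat each side of the graph as one player, and let $\Phi$ be the sum of the edge potentials. If all members of a side sample the same periods, their joint best responses are exactly the maximizers of $\Phi$ summed over that sample. The proof uses only such steps.

For (b), recall that every constant tail of a top state is a Nash equilibrium. From such a profile, a best response move by one member is also a best response move by that member's side. ■

A *pure coordination game* has $X=Y$, payoffs $\alpha_a,\beta_a>0$ at $(a,a)$, and zero payoffs elsewhere. With three or more actions, it has a weighted potential only if $\alpha$ and $\beta$ are proportional. For these games it is enough that one player samples incompletely.

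**Theorem 2.** In every finite two-player pure coordination game, adaptive learning without errors converges whenever the sample sizes satisfy $s_A\le m$ and $s_B<m$.

**Proof of Theorem 2.** Follow a path on which both players always sample their most recent records. Let $U_t(a)$ be $\alpha_a$ times the number of occurrences of $a$ among $y^{t-s_A+1},\dots,y^t$. Let $M_t>0$ be the maximum of $U_t$, and let $A_t$ be its set of maximizers.

*Case 1: $y^t\in A_t$ for some $t\ge1$.* Because $s_B<m$, B's sample from period $t$ is still available in period $t+1$. So both players can play $a=y^t$ in that period.

Now argue as in Holdahl's Lemma 1. Let each player replace the oldest record in the sample by the new record $(a,a)$. The new sample is in memory. The payoff to $a$ has not fallen, and no other payoff has risen. So $(a,a)$ can be repeated until it fills the memory.

*Case 2: $y^t\notin A_t$ for all $t\ge1$.* Every $a\in A_t$ differs from $y^t$, so

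$$M_t=U_t(a)\le U_{t-1}(a)\le M_{t-1}.$$

If $M_t=M_{t-1}$, this also shows that $A_t\subseteq A_{t-1}$. There are finitely many possible values, so $M_t$ and then $A_t$ are eventually constant. From that time on, B never plays an action in $A_t$. Hence $M_t$ eventually equals zero, a contradiction. ■

**Theorem 3.**

(a) If $m\ge\max\{s+1,\,2s-1\}$, then $P^{m,s,0}$ converges in every finite two-player coordination game.

(b) If $s\le m\le\min\{2s-2,\,(3s+1)/2\}$, there is a finite two-player coordination game, depending on $s$ and $m$, with a state from which no convention can be reached.

Thus $m=s+1$ suffices for all coordination games exactly when $s\le2$. The condition in (a) is necessary and sufficient when $s\le5$; for $s=1$, necessity comes from Theorem 1. For $s\ge6$, I do not settle the range $(3s+1)/2<m<2s-1$.

**Proof of Theorem 3.**

*Proving convergence in part (a)*

If $s=1$, each player copies the sampled action, as in a pure coordination game, and Theorem 2 applies.

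Let $s\ge2$. A sample of the latest $s$ records can be kept for $s$ periods. So the players can play some profile $(a,b)$ in periods $1,\dots,s$ and then $(b,a)$ in periods $s+1,\dots,2s$. Player A can then play $a$ in periods $2s+1,\dots,3s$.

Let $c$ be a best response for B to $s-1$ copies of $a$ and one copy of $b$. This sample is available in every period $t=2s+1,\dots,4s-1$:

- For $t\le3s$, use periods $t-2s+1,\dots,s$ and $2s,\dots,t-1$.
- For $t\ge3s$, use periods $2s,\dots,3s-1$.

Let B play $c$ in all these periods. Then A can play $c$ in periods $3s+1,\dots,4s$. Whatever B does in period $4s$, both can play $c$ from period $4s+1$ onward, because each finds $s$ copies of $c$ among the opponent's last $s+1$ actions.

*Defining the counters for part (b)*

I will construct a game in which no sample ever consists of $s$ copies of one action. Put $d=m-s$ and $k=\lceil s/2\rceil$. The hypotheses give

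$$d\le s-2,\qquad d\le k,\qquad d\le s+1-k.\tag{3}$$

Fix an arbitrary *schedule*, meaning a set $S_i^t$ of $s$ periods in $[t-m,t-1]$ for each player $i$ and each $t\ge1$. For $t\le0$, put $S_i^t=[t-s,t-1]$. All bounds below are independent of the schedule.

Define the *counter* $p_i^t$ to be $0$ for $t\le0$. For $t\ge1$, let it be one plus the $k$-th largest of the opponent's counters in the periods $S_i^t$.

I claim there are integers $T_i(n)$, for $n\ge1$, with $T_i(1)=0$ and

$$p_i^t<n\ \text{ for }t\le T_i(n),\qquad p_i^t\ge n\ \text{ for }t>T_i(n)+d,\tag{4}$$

$$1\le T_i(n+1)-T_{-i}(n)\le m.\tag{5}$$

Statement (4) is clear for $n=1$. Assume it for $n$. Call a period *high* if the opponent's counter is at least $n$, and *low* otherwise. Let $P$ be the $k$-th high period, and let $Q$ be the $(s+1-k)$-th low period counted from the last.

Suppose some high period precedes a low one. By (4), the stretch from the first high period to the last low period has at most $d$ periods. So it contains at most $d-1$ periods of each kind. By (3), $Q$ then precedes every high period and $P$ follows every low period. The same is immediate if no high period precedes a low one.

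Hence $[Q,P]$ contains exactly $k$ high periods and $s+1-k$ low periods, which gives $P-Q=s$.

For $t\le P$, the set $S_i^t$ contains fewer than $k$ high periods, so $p_i^t\le n$. For $t>Q+m=P+d$, it contains at most $s-k$ low periods, so $p_i^t\ge n+1$. Take $T_i(n+1)=P$. Then (5) holds because $T_{-i}(n)<P\le T_{-i}(n)+d+k$. This proves the claim.

*Defining the labels*

Let $\lambda_i^0(t)=p_i^t$. Recursively, let $M_i^j(t)$ be the multiset $\{\lambda_{-i}^j(r):r\in S_i^t\}$, and define the label of depth $j+1$ by

$$\lambda_i^{j+1}(t)=\big(p_i^t,\,M_i^j(t)\big).$$

These nested labels are like the views in a full-information protocol in distributed computing. By induction, a label determines the labels of smaller depth in the same period. So, for $t\ge1$, the multiset $M_i^j(t)$ determines $\lambda_i^j(t)$.

*Proving that labels do not recur*

Say that $q$ *separates* player $i$ at depth $j$ if no value of $\lambda_i^j$ occurs both before and after the interval $I=[q,q+s-2]$. I claim that if $q$ separates player $-i$ at depth $j$, then

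$$M_i^j(t)\ne M_i^j(t')\quad\text{whenever }t\le q+s-1\text{ and }t'\ge q+m.\tag{6}$$

Suppose the two multisets are equal. The first sample has no period after $I$, and the second has no period before $I$. If a label does not occur before $I$, all its copies in the first sample lie in $I$. Otherwise it does not occur after $I$, and all its copies in the second sample lie in $I$. So $I$ contains each label at least as often as the common multiset does. This is impossible because $I$ has only $s-1$ periods.

Since $d\le s-2$, it follows from (6) that both $q+s-1$ and $q+s$ separate player $i$ at depth $j+1$. Iterating, a separator $q$ at depth 0 makes every integer in $[q+j(s-1),\,q+js]$ a separator at depth $j$. It does so for the same player when $j$ is even.

By (4), each $T_i(n)+1$ separates player $i$ at depth 0. By (5), those with odd $n$ start at 1 and increase in steps between $2$ and $2m$. Put $J=2m$. Then every $q\ge Js+1$ separates both players at depth $J$.

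Write $M_i(t)=M_i^J(t)$ and $t_0=(J+1)s$. Applying (6) with $q=t-s+1$ gives

$$M_i(t)\ne M_i(t')\quad\text{whenever }t\ge t_0\text{ and }t'\ge t+d+1.\tag{7}$$

Any $s$ distinct periods include two that are at least $s-1\ge d+1$ apart. So, from $t_0$ onward, $M_i$ never takes the same value $s$ times.

*Making the set of labels finite*

By (4) and (5), two counters of one player that differ by at least $2r+1$ occur more than $2r-d$ periods apart. I can therefore choose $K$ so that any two counters of one player at most $(J+2)m$ periods apart differ by less than $K/2$. Reduce every counter appearing in a label modulo $K$.

The residues in a sample determine its counters up to a common multiple of $K$. They therefore determine the residue of the new counter. So there are a finite set $\Sigma$ of reduced labels, the finite set $\mathcal M$ of multisets of size $s$ over $\Sigma$, and a map $F:\mathcal M\to\Sigma$ such that, after reduction,

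$$\lambda_i^J(t)=F(M_i(t))\qquad(t\ge1).$$

Reduction creates no new coincidences between nearby periods. Indeed, suppose two depth-$j$ labels of one player are at most $(J+2-j)m$ periods apart and agree after reduction. Then they agreed before it. This holds for $j=0$ by the choice of $K$. It passes from $j$ to $j+1$ because going from two periods to their samples adds less than $m$ to the distance.

Hence, from $t_0$ onward, no reduced value of $M_i$ occurs $s$ times within $m$ consecutive periods.

*Defining the game*

First give each player the action set $\mathcal M$, and view multisets as vectors of multiplicities. Use Brier's quadratic scoring rule: playing $M$ against $N$ pays

$$\pi(M,N)=2M(F(N))-\|M\|^2/s,$$

where $M(\sigma)$ is the multiplicity of $\sigma$ in $M$. Against a sample $N_1,\dots,N_s$, the total payoff is $\|H\|^2-\|M-H\|^2$, where $H=\{F(N_1),\dots,F(N_s)\}$. The unique best response is $H$.

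Start from the state given by $(M_A(t),M_B(t))$, for $t_0\le t<t_0+m$, under any one schedule. Every path of adaptive learning then equals $(M_A(t),M_B(t))$ under some continuation of that schedule. So no sample is ever constant.

Now give each player an extra action $N^*$ for every $N\in\mathcal M$. Choose $c>\max\{0,\max\pi\}$ and $L>0$ with $(s-1)c-L<s\min\pi$. Extend the payoffs as follows:

- Against $N$, the action $N^*$ pays $c$ and every other starred action pays $-L$.
- Against $N^*$, the action $N$ pays 1 and every other action pays 0.

Then $N$ and $N^*$ are unique best responses to each other. Exchanging the names $N$ and $N^*$ for player B makes this a coordination game.

In the original names, a starred action is never a best response to a nonconstant sample of unstarred actions. So play from the state above is unchanged and never uses a starred action. Every pure equilibrium uses one, and therefore no convention can be reached. ■

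The last result concerns three players. Each samples $s$ whole records and best responds to the joint distribution of the opponents' actions in them.

**Theorem 4.** Under this sampling rule, for every $s\ge7$ and $m=s+1$, there is a weakly acyclic three-player game with identical payoffs and five actions per player in which $P^{m,s,0}$ does not converge.

**Proof of Theorem 4.** Actions are integers modulo 5. Up to the order of the players, the common payoff is

- $0$ at $(k,k,k)$,
- $1$ at $(k,k,k+1)$,
- $-1$ at $(k,k+1,k+1)$,
- $-2s$ elsewhere.

The profiles paying 1 are strict equilibria. In any profile, two actions are equal or adjacent, so the third player can reach such an equilibrium. The game is therefore weakly acyclic.

*Finding the best responses*

An action that earns $-2s$ against some sampled record is worse than any action that never does.

Suppose a sample contains only the opponent pairs $(k-1,k-1)$, $(k-1,k)$ and $(k,k)$, with at most two of the middle kind. If all are $(k,k)$, the unique best response is $k+1$. Otherwise it is $k$. To see this, note that $k$ beats $k-1$ by at least $s-6>0$. The only other action that can avoid $-2s$ is $k-2$, which does so only when all pairs are $(k-1,k-1)$, and it is then worse than $k$.

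*Proving that play cycles*

Start from $m$ copies of $(0,0,0)$, and count actions as integers. Let $\tau_i(k)$ be the period in which player $i$ first plays $k$, and let $\mu_i(k)=\max_{j\ne i}\tau_j(k)$. I show by induction on $k$ that:

1. The three times $\tau_i(k)$ differ by at most 2, and the last two differ by at most 1.
2. In periods after $\tau_i(k)$, player $i$'s memory contains no opponent action below $k-1$.
3. Player $i$ plays $k$ from $\tau_i(k)$ until switching to $k+1$ in period $\mu_i(k)+s$ or $\mu_i(k)+s+1$.

Statements 1 and 2 hold for $k=1$, since everyone switches in period 1. Assume them for $k$. Let $\mu$ be the largest $\tau_i(k)$. At least two players have $\mu_i(k)=\mu$, and the third has $\mu_i(k)\ge\mu-1$.

Proceed period by period. Before period $\mu_i(k)+s$, player $i$ has seen no $k+1$ and fewer than $s$ pairs $(k,k)$, and so keeps playing $k$.

In period $\mu_i(k)+s$, the oldest pair in $i$'s memory is $(k-1,k-1)$ or $(k-1,k)$. The newest is $(k,k)$ or $(k,k+1)$, and the rest are $(k,k)$. A sample omitting the oldest pair gives $k+1$. A sample containing it gives $k$: either the rule above applies, or the sample also contains $(k,k+1)$ and $k$ is the only action that avoids $-2s$.

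One period later, the memory holds only $(k,k)$ and at most two pairs containing $k+1$. The rule above then gives $k+1$.

This proves statement 3, and statement 2 for $k+1$. Two of the new switching times lie in $\{\mu+s,\mu+s+1\}$, and the third lies in $[\mu+s-1,\mu+s+1]$. This is statement 1 for $k+1$.

Every player therefore changes action infinitely often on every path, and no convention is reached. ■
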